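# Counterfactual Credit Attribution for Autoregressive Models in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual credit attribution (CCA) asks a generative model to name every document without which its output would have looked different. Cohen and Zhang showed that two natural ways of building CCA autoregressive models fail. They asked whether relaxations help, and left attribution to training data for future work.

We give a general polynomial-time construction. Take any next-token predictor and *bag* it, generating each token from a random subsample that holds an inverse-polylogarithmic fraction of the documents. Using only samples from the predictor, we make the bagged model $(\varepsilon,\delta)$-CCA without changing its text distribution. For a fixed vocabulary, $\ell$ tokens cost $O(\ell)$ credits in expectation, however large the dataset and however the prompts are chosen. Both the credit count and the sampling rate are optimal in the worst case up to polylogarithmic factors.

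The same algorithm gives end-to-end CCA for arbitrary training algorithms, with all training done before the first prompt. It also approximately retrofits the original, unbagged model whenever each token is determined by a few unknown documents.

## 1 Introduction

A reader who is shown a list of sources would like to conclude that nothing else mattered. For generated text this is a difficult promise to keep. A document can matter a little at each of many tokens, or only in combination with other documents. It can even matter only by changing the list of sources.

**Counterfactual credit attribution.** Livni, Moran, Nissim and Pabbaraju [LMNP24] made the promise precise. An algorithm receives a dataset $S$ and returns an output together with a credit set $C\subseteq S$. It is $(\varepsilon,\delta)$-CCA if, for each document $j$, conditioning on $j\notin C$ has nearly the same effect as deleting $j$ from $S$.

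Cohen and Zhang [CZ26] brought this notion to autoregressive models and found two barriers. The rollout of a $(0,0)$-CCA next-token predictor can violate any prescribed CCA guarantee. And adding near-optimal $(\varepsilon,0)$-CCA credit to a black-box model, which they call *retrofitting*, can take a number of queries exponential in the output length. To our knowledge, no efficient method was known for giving general autoregressive models small credit sets.

### 1.1 Our contributions

Throughout, $n$ is the number of documents, $\mathcal X$ is the vocabulary, and $\ell$ bounds the number of generated tokens.

**Efficient attribution for arbitrary predictors.** Something about an arbitrary model has to change: a model that reports the parity of $|S|$ must credit everything. We use bagging. The model $G^M_{p,q}$ first keeps each document with probability $p$. It then generates each token by running the predictor $M$ on a fresh rate-$q$ subsample of the kept documents.

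> *Q1: Can a bagged black-box model be given small credit sets efficiently?*

It can, with no assumption on $M$.

**Theorem (5.1, informal).** *Let $p=\varepsilon/4$ and $q=\Theta(1/\log^4(\ell|\mathcal X|/\delta))$. Given sample access to any $M$, one can sample exactly from $G^M_{p,q}$ and attach $(\varepsilon,\delta)$-CCA credit in time $\mathrm{poly}(n,\ell,|\mathcal X|,1/\delta)$. At most $6\ell|\mathcal X|$ documents are credited in expectation.*

The guarantee covers an entire interactive session, and $\varepsilon$ does not grow with its length. Fewer documents are credited when the subsampled predictors tend to agree.

**End-to-end attribution.** In end-to-end CCA, as proposed in [CZ26], the dataset is the training set. The guarantee must then cover the process that first trains and later answers prompts.

> *Q2: Can generated text be attributed to training data without retraining at generation time?*

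**Theorem (5.2, informal).** *Fix $\nu>0$, and let $\ell,|\mathcal X|,1/\delta$ be polynomial in $n$. For any training algorithm, one can train polynomially many models in advance, each on about $\varepsilon n^{1-\nu}$ documents, and serve the ensemble in polynomial time. The whole process is $(\varepsilon,\delta)$-CCA and credits at most $6\ell|\mathcal X|$ training documents in expectation.*

**Retrofitting the original model.** Bagging is a poor choice when an answer rests on one rare document. Cohen and Zhang ask whether their barrier survives if one allows $\delta>0$ or a small change in the text distribution.

> *Q3: Can the unbagged model be retrofitted efficiently under these relaxations?*

**Theorem (5.3, informal).** *Fix $k$. There is a polynomial-time wrapper that is $(\ln(k\ell/\alpha)+3,\delta)$-CCA for every $M$, and whose credit bound is independent of $n$. If each next-token distribution is determined by some $k$ documents, its text is within total variation $\alpha$ of the original rollout. For deterministic $M$, $\widetilde O(\ell|\mathcal X|)$ credits suffice.*

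The $k$ documents are unknown to the wrapper and may change at every token.

**Lower bounds.** Theorem 6.1 shows that the credit count and the sampling rate in Theorem 5.1 cannot be improved by more than polylogarithmic factors. It also shows that resampling between tokens is essential. If a single subsample generates the whole output, a black-box wrapper needs exponentially many queries or $\Omega(pn)$ credits.

These results are consistent with [CZ26]. Our decoders keep state, use $\delta>0$, and are not claimed to be credit-optimal on each instance.

**The idea.** One might credit each document whose influence exceeds a threshold. But that decision depends on other documents, which may then need credit themselves, and so on. To stop this regress we credit *sets*. A set is scored by how much variance of the past predictions it explains, given the documents already credited. The effect of a document $j$ on the score of a set $B$ is controlled by the amount that $j$'s own score rises once $B$ is credited. So one quantity records both the effect of $j$ on the text and its effect on the credit set. This quantity stays bounded for as long as $j$ is uncredited.

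### 1.2 Other related work

Individual privacy accounting retires a record once its budget is spent [FZ20, KMS20]. For linear queries, a record's spending is determined by the record and the transcript. For black-box models it also depends on the other records, which is the difficulty addressed here. Our charging argument is in the spirit of [GLMRT10, KMS20].

Bagging [Bre96] gives assumption-free stability on average over records [SBW24], and adaptive subsampled queries reveal little information [Bla23]. These results do not identify the exceptional records, and CCA requires that the identification itself be stable. Private decoders based on ensembles modify the token distribution to protect every record [GMZG22, FRA24], in some cases according to the ensemble's disagreement [MK26]. Privacy wrappers for black-box functions are studied in [LRSS25, SS25].

We borrow several tools. Lemma 3.3 adapts the observation of [GKKMS24] that subsampling turns one-sided privacy into two-sided privacy. Sets are chosen by the exponential mechanism [MT07] and counted by an energy increment, as in regularity lemmas [Jon16]. They are found by the Goldreich–Levin search [GL89, KM93, Bel91].

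## 2 Preliminaries

**Notation.** Datasets are finite sets of documents, and $|\mathcal X|\ge2$. We write $S-j$ and $S+j$ for removing and adding $j$. The random set $S_q$ contains each element of $S$ independently with probability $q$. We write $P\approx_{\varepsilon,\delta}Q$ if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. Running times count oracle calls and real arithmetic operations at unit cost.

**Predictors and bagging.** A next-token predictor $M$ maps a dataset $T$ and a prompt $\mathbf x$ to a distribution $M(T,\mathbf x)$ on $\mathcal X$. Its rollout $G^M$ repeatedly samples a token and appends it to the prompt. It stops at an end token $\bot$ or after $\ell$ tokens. The *bagged rollout* $G^M_{p,q}$ draws $S'\sim S_p$ once. It then samples each token from $M(T,\mathbf x)$ for a fresh $T\sim S'_q$.

**Fourier expansion.** Fix $q\in(0,1)$ and put $\lambda=q/(1-q)$. Define

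$$\chi_j(T)=\frac{\mathbf 1[j\in T]-q}{\sqrt{q(1-q)}},\qquad \chi_A=\prod_{j\in A}\chi_j .$$

Thus $\chi_j$ equals $\lambda^{-1/2}$ if $j\in T$ and $-\sqrt\lambda$ otherwise. The functions $\chi_A$, $A\subseteq S$, form an orthonormal basis under $T\sim S_q$. For a vector-valued function $F$ of datasets, let $\widehat F_S(A)=\mathbb E_{T\sim S_q}[F(T)\chi_A(T)]$. Substituting $\chi_j=-\sqrt\lambda$ in the expansion of $F$ gives

$$\widehat F_{S-j}(A)=\widehat F_S(A)-\sqrt\lambda\,\widehat F_S(A+j)\qquad(A\subseteq S-j).\tag{2.1}$$

Norms are Euclidean. We drop the subscript $S$ when it is clear.

## 3 Counterfactual Credit Attribution

A *crediting* algorithm is one whose output on $S$ includes a set $C\subseteq S$.

**Definition 3.1 (CCA [LMNP24]).** A crediting algorithm $A$ is *$(\varepsilon,\delta)$-CCA* if the following holds whenever $j\in S$ and $A(S)$ omits $j$ from $C$ with positive probability:

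$$\bigl(A(S)\mid j\notin C\bigr)\approx_{\varepsilon,\delta}A(S-j).$$

As in [CZ26], a crediting model *augments* a model if the two have the same text distribution on every dataset and prompt.

### 3.1 Applying CCA to sessions

In a *session*, a user adaptively submits at most $\ell$ prompts. For each prompt the decoder returns one token and a set of newly credited documents. The output of the session is its transcript, and $C$ is the union of the credited sets. A decoder is CCA if this algorithm is CCA for every user strategy. A rollout is the special case in which the user appends each token to the previous prompt.

We will first establish a weaker property.

**Definition 3.2.** A crediting algorithm is *$\delta$-one-sided* if for all $S$, all $j\in S$ and all events $E$,

$$\Pr_S[E,\ j\notin C]\le e\cdot\Pr_{S-j}[E]+\delta .$$

This property is preserved under mixtures, so in proving it we may assume that the user is deterministic.

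**Lemma 3.3.** *Let $A$ be $\delta$-one-sided, $p\in(0,1)$ and $\sigma=p/(1-p)$. Then $S\mapsto A(S_p)$ is $(\ln(1+e\sigma),\sigma\delta)$-CCA.*

*Proof.* Let $P$ and $Q$ be its output laws on $S$ and $S-j$. Conditioning on whether $j$ is kept gives

$$(1-p)Q(E)\le P(E,\ j\notin C)\le(1-p)Q(E)+p\,(eQ(E)+\delta).$$

Divide by $P(j\notin C)\in[1-p,1]$, and use $1/(1-p)=1+\sigma\le1+e\sigma$. ∎

## 4 A Credit Accountant for Black-Box Models

All three decoders use one subroutine, the *accountant*. It interacts with a *controller* for at most $N$ rounds. In each round the controller, who sees only the transcript, chooses a *kernel*. This is an arbitrary map $\mu$ from datasets to distributions on $\mathcal X$. The accountant can sample from $\mu(T)$ for any $T\subseteq S$, and we write $\mu(y\mid T)$ for the probability of $y$.

There is also a weight $w\ge0$, which is zero except in §5.3. Given $\delta\in(0,1)$, the parameters satisfy

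$$H=\frac{10N(2|\mathcal X|+w^2)}{\delta},\qquad t\ge20\ln H,\qquad q=(6t)^{-4}.\tag{4.1}$$

In particular $H\ge40$ and $\sqrt\lambda\le1/(32t^2)$. None of these parameters depends on $n$.

**Theorem 4.1.** *There is an accountant running in time $\mathrm{poly}(n,N,|\mathcal X|,w,t,1/\delta)$ such that, for every controller:*

1. *each token is drawn exactly from $\mathbb E\,\mu(S_q)$, where $\mu$ is the current kernel;*
2. *the transcript is $\delta$-one-sided;*
3. *$\mathbb E|C|\le N(6|\mathcal X|+5w^2)$.*

We define an ideal accountant in §4.1, state its properties in §4.2, and prove the theorem in §4.3. The longer proofs are in Appendix A.

### 4.1 The ideal accountant

The accountant maintains the credit set $C$ and a *ledger* $F$, which is a vector-valued function of datasets. For $B\subseteq S\setminus C$, define

$$W_S(B\mid C)=\sum_{A\subseteq C}\|\widehat F_S(A\cup B)\|^2,\qquad V=\sum_{\emptyset\ne A\subseteq S}\|\widehat F_S(A)\|^2 .$$

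The *score* of a nonempty set is $u(B)=\sqrt{W_S(B\mid C)/|B|}$, and we set $u(\emptyset)=1$.

> **Algorithm 1: the ideal accountant**
>
> Start with $C=\emptyset$ and an empty ledger. On receiving a kernel $\mu$:
>
> 1. **Token.** Let $h=\mathbb E\,\mu(S_q)$. Output $y\sim h$.
> 2. **Scale.** Output $v=h(y)e^{z}$, where $z$ has density $\frac t2e^{-t|z|}$.
> 3. **Record.** Append to $F$ the coordinate $g(T)=\mu(y\mid T)/v$ and the vector $w\mu(T)$.
> 4. **Credit.** Draw $B\subseteq S\setminus C$ with probability proportional to $u(B)^t$. Output $B$ and add it to $C$. Repeat this step, with updated scores, until $B=\emptyset$.

Both $C$ and the function $F$ are determined by the transcript. The scale $v$ is released so that this remains true after the token's probability has been normalized.

### 4.2 Properties of the accountant

Parts (b) and (c) of the first lemma are what stop the regress described in §1.1.

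**Lemma 4.2.** *Let $j\in S\setminus C$ and $\emptyset\ne B\subseteq S\setminus(C+j)$. Then*

- *(a)* $\sum_{B'\neq\emptyset}W_S(B'\mid C)\le V$;
- *(b)* $\bigl|\sqrt{W_S(B\mid C)}-\sqrt{W_{S-j}(B\mid C)}\bigr|\le\sqrt{\lambda\,W_S(B+j\mid C)}$;
- *(c)* $W_S(\{j\}\mid C\cup B)\ge W_S(\{j\}\mid C)+W_S(B+j\mid C)$.

*Proof.* In (a), each nonconstant coefficient appears at most once. Part (b) is the triangle inequality applied to (2.1), for the vector $(\widehat F(A\cup B))_{A\subseteq C}$. In (c), the two sums on the right consist of disjoint sets of terms from the sum on the left. ∎

The *disagreement* of a run is

$$\Delta=\sum_{\text{rounds}}\ \sum_{y:\,h(y)>0}\frac{\operatorname{Var}\mu(y\mid S_q)}{h(y)} .$$

Each round contributes the mean $\chi^2$-divergence of an ensemble member from the ensemble average. Since $\operatorname{Var}\mu(y\mid S_q)\le h(y)(1-h(y))$, we have $\Delta\le N(|\mathcal X|-1)$.

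**Lemma 4.3 (Few credits).** *In Algorithm 1, $\mathbb E|C|\le6\,\mathbb E\Delta+5Nw^2$. The final value of $V$ has expectation at most $\delta H/10$.*

At a draw, let $u^*=\max_Bu(B)\ge1$. Call $B$ *heavy* if $u(B)\ge u^*/2$, and *light* otherwise. A run is *regular* if the final $V$ is at most $H$, every $|z|$ is at most $\ln2$, and every drawn set is heavy. The last condition includes the empty sets, so each round of a regular run ends with $u^*\le2$.

**Lemma 4.4 (Regularity).** *A run is regular with probability at least $1-\delta/5$. A regular run has at most $5H$ draws.*

**Lemma 4.5 (Stability).** *Algorithm 1 is $(\delta/2)$-one-sided.*

**Lemma 4.6 (Simulation).** *Algorithm 1 can be simulated to within total variation $\beta$ in time $\mathrm{poly}(n,N,|\mathcal X|,w,t,1/\beta)$, with every token drawn exactly from $h$.*

### 4.3 Proving Theorem 4.1

Use the simulation with $\beta=\delta/(8(|S|+1))$. Item 1 is immediate. Passing to the simulation on both $S$ and $S-j$ adds at most $(1+e)\delta/8\le\delta/2$ to the error in Lemma 4.5, which gives item 2. It adds at most $\beta|S|\le1$ to the expected number of credits. Item 3 now follows from Lemma 4.3 and $\Delta\le N(|\mathcal X|-1)$. ∎

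## 5 Retrofitting Credit in Polynomial Time

### 5.1 Exact augmentation of bagged models

**Theorem 5.1.** *Let $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, and put*

$$p=\varepsilon/4,\qquad q=\bigl(120\ln(20\ell|\mathcal X|/\delta)\bigr)^{-4}.$$

*There is a decoder that, given sample access to any predictor $M$, augments $G^M_{p,q}$ and is $(\varepsilon,\delta)$-CCA for sessions of $\ell$ tokens. It runs in time $\mathrm{poly}(n,\ell,|\mathcal X|,1/\delta)$ and satisfies $\mathbb E|C|\le6\ell|\mathcal X|$. For a single rollout, it also satisfies $\mathbb E|C|\le1+6\,\mathbb E\Delta$.*

*Proof.* Draw $S'\sim S_p$. Run the accountant on $S'$ with $N=\ell$, $w=0$ and $t=20\ln H$, using the kernel $M(\cdot,\mathbf x)$ on prompt $\mathbf x$. Here $\sigma=p/(1-p)\le\varepsilon/3$, so $\ln(1+e\sigma)\le\varepsilon$ and $\sigma\delta\le\delta$. Theorem 4.1 and Lemma 3.3 give everything but the last claim. That claim follows from Lemma 4.3, since the simulation adds at most one expected credit and leaves the law of a rollout's text unchanged. ∎

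**Remark.** Given access to token probabilities, one can spell each token in binary and bag each bit. This is a different ensemble, and it needs only $O(\ell\log|\mathcal X|)$ credits.

### 5.2 Training once

Given a possibly randomized training algorithm, let $M(T,\mathbf x)$ be the law obtained by training on $T$ and sampling one token on prompt $\mathbf x$. Theorem 5.1 applies to this $M$, but its decoder chooses training sets during the session. Call a decoder *train-once* if it makes all calls to the training algorithm before it sees a prompt.

**Theorem 5.2.** *Take the parameters of Theorem 5.1, any $r\in(0,1/2]$, and $m=n\ell|\mathcal X|/\delta$. There is a train-once decoder that augments $G^M_{p,qr}$, is $(\varepsilon,\delta)$-CCA for sessions of $\ell$ tokens, and satisfies $\mathbb E|C|\le6\ell|\mathcal X|$. Its running time and the number of models it trains are at most*

$$m^{O(1+\log m/\log(1/r))}.$$

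If $n$ is a public bound on the dataset size, $m=\mathrm{poly}(n)$ and $r=n^{-\nu}$, this bound is polynomial. The extra subsampling suppresses the high-degree Fourier coefficients, and the remaining ones can be estimated from independently trained models. The proof is in Appendix B.1.

### 5.3 Approximate augmentation of the original model

A set $K\subseteq S$ is an *anchor* for $(S,\mathbf x)$ if $M(T,\mathbf x)=M(S,\mathbf x)$ whenever $K\subseteq T\subseteq S$. We call $M$ *$k$-anchored on $S$* if every prompt has an anchor of size at most $k$.

One example is a predictor that scores each document against the prompt and reads the top $k$. Another is any deterministic predictor that has an $(\varepsilon',0)$-CCA augmentation with at most $k$ credits, for any finite $\varepsilon'$. Indeed, a possible output $(y,C)$ remains possible when uncredited documents are deleted, so $C$ is an anchor.

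**Theorem 5.3.** *Let $k\ge1$ and $\alpha,\delta\in(0,1)$, and put $L=k\ln(2k\ell|\mathcal X|/(\alpha\delta))$. There is a decoder with sample access to $M$, running in time $\mathrm{poly}(n,\ell,|\mathcal X|,1/\alpha,1/\delta)\cdot L^{O(k)}$, with the following properties.*

1. *For every $M$, it is $(\ln(k\ell/\alpha)+3,\delta)$-CCA, and $\mathbb E|C|\le|\mathcal X|\ell^4\alpha^{-3}L^{O(k)}$.*
2. *If $M$ is $k$-anchored on $S$, its text on any prompt $\mathbf x$ is within total variation $\alpha$ of $G^M(S,\mathbf x)$.*

*If item 2 is required only for deterministic $M$, the credit bound improves to $|\mathcal X|\ell L^{O(k)}$.*

The decoder adds the credited documents to every subsample and uses several rounds per token. If the resulting prediction is inaccurate, part of the anchor has a large score and gets credited. This can happen only $k$ times. The proof is in Appendix B.2.

## 6 Lower Bounds for Bagged Models

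**Theorem 6.1.** *Let $\mathcal X=\{0,1,\bot\}$, $\varepsilon>0$ and $p,q\in(0,1]$.*

- *(a) **Credits.** For some $M$ and $S$, every $(\varepsilon,\delta)$-CCA augmentation of $G^M_{p,q}$ has $\mathbb E|C|\ge(pq-\delta)\ell$.*
- *(b) **Rate.** Let $\ell=1$, and let $b\ge1$ be an integer with $\delta e^{\varepsilon b}\le\varepsilon/4$. For some $M$ and $S$, every $(\varepsilon,\delta)$-CCA augmentation of $G^M_{p,q}$ has $\mathbb E|C|\ge\frac14\lfloor e^{pqb}/2\rfloor$.*
- *(c) **Resampling.** Let $n\le 2^\ell$ be a power of two, with $pn\ge24$ and $\delta\le1/(4n)$. Suppose an algorithm makes at most $\sqrt{2^\ell/(8n)}$ sampling or probability queries to $M$, and implements an $(\varepsilon,\delta)$-CCA augmentation of $G^M_{p,1}$ for every $M$. Then $\mathbb E|C|\ge pn/4$ for some $M$ and some $S$ of size $n$.*

By (b), a constant number of credits for one token requires $pq=O(\varepsilon/\log(\varepsilon/\delta))$ for small $\delta$. Part (b) also shows that at $\delta=0$ no credit bound independent of $n$ is possible for exact augmentations. The proof is in Appendix C.

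## 7 Discussion and Open Questions

**The sampling rate.** Our results are asymptotic, and the constants in (4.1) are far from practical. The upper bound loses a fourth power of a logarithm, while the lower bound loses a first power.

*Question:* Can the rate $\Theta(\varepsilon/\log(\ell/\delta))$ be achieved efficiently with $O(\ell)$ credits?

**Training once.** At an inverse-polylogarithmic rate, Theorem 5.2 needs quasipolynomially many models.

*Question:* Do polynomially many models suffice?

**Instance optimality.** We bound the number of credits by the ensemble's disagreement. This can be wasteful when the disagreement is spread so thinly that no document needs credit.

*Question:* Can an efficient decoder compete with the best augmentation of each bagged model?

## A Deferred proofs from Section 4

### A.1 Proof of Lemma 4.3

A round increases $V$ by at most $\operatorname{Var}\mu(y\mid S_q)/v^2+w^2$. We have $y\sim h$ and $\mathbb Ee^{-2z}=(1-4/t^2)^{-1}\le1.2$. So the final value $V_{\rm fin}$ satisfies

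$$\mathbb EV_{\rm fin}\le1.2\,\mathbb E\Delta+Nw^2\le\delta H/10 .$$

It remains to show that $\mathbb E|C|\le5\,\mathbb EV_{\rm fin}$.

Let $\Phi=\sum_{\emptyset\ne A\subseteq C}\|\widehat F(A)\|^2\le V$. Recording does not decrease $\Phi$. Crediting a nonempty $B$ increases it by at least $W(B\mid C)=|B|u(B)^2$. Hence

$$\text{the drawn sets of score at least }1/2\text{ have total size at most }4V_{\rm fin}.\tag{A.1}$$

For the remaining sets, consider a draw with normalizer $Z=\sum_Bu(B)^t$. By Lemma 4.2(a), their expected contribution to $|C|$ at this draw is

$$\frac1Z\sum_{B\neq\emptyset:\ u(B)<1/2}W(B\mid C)\,u(B)^{t-2}\le\frac{2^{2-t}V}{Z}.$$

The value of $V$ is fixed during a credit loop. Also, $1/Z$ is the probability that the current draw ends the loop, so the sum of $1/Z$ over a loop has conditional expectation $1$. The remaining sets therefore contribute at most $2^{2-t}N\,\mathbb EV_{\rm fin}\le\mathbb EV_{\rm fin}$ in expectation. ∎

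### A.2 Proof of Lemma 4.4

By Markov's inequality, $\Pr[V_{\rm fin}>H]\le\delta/10$. Some $|z|$ exceeds $\ln2$ with probability at most $N2^{-t}$.

Suppose $V_{\rm fin}\le H$. Heavy sets have score at least $1/2$, so (A.1) allows at most $N+4H\le5H$ heavy draws. The first light draw, if there is one, is therefore among the first $6H$ draws and occurs while $V\le H$. At any draw with $V\le H$, the probability of a light set is at most

$$\frac{(u^*/2)^{t-2}\sum_Bu(B)^2}{(u^*)^t}\le2^{2-t}(1+H)\le8H2^{-t}.$$

Since $2^{-t}\le H^{-13}$, the total failure probability is at most $\delta/10+(N+48H^2)H^{-13}\le\delta/5$. ∎

### A.3 Proof of Lemma 4.5

Fix $j\in S$ and a deterministic controller. Let $P$ and $Q$ be the transcript laws on $S$ and $S-j$. Primes denote quantities computed on $S-j$ from the same transcript. We use the following inequality, familiar from [CMS07]:

$$\ln(1+x)\ge x-x^2\qquad(x\ge-1/2).\tag{A.2}$$

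**Step 1: a general bound on the likelihood ratio.** A transcript is a sequence of steps, each of which is a token, a scale or a draw. Given the history, the outcome $o$ of a step has law proportional to $a(o)$ under $P$ and to $b(o)$ under $Q$:

| Step | $a$ | $b$ |
|---|---|---|
| token $y$ | $h(y)$ | $h'(y)$ |
| scale $\ln v$ | $\exp(-t\lvert\ln v-\ln h(y)\rvert)$ | $\exp(-t\lvert\ln v-\ln h'(y)\rvert)$ |
| draw $B$ | $u(B)^t$ | $u'(B)^t$ if $j\notin B$, and $0$ otherwise |

For scale steps, the sums below are integrals. Define

$$d(o)=\max\Bigl\{1-\frac{b(o)}{a(o)},\,-\frac1{2t}\Bigr\},$$

and let $\bar d$ be its conditional mean under $P$. Set $d=0$ if $j$ has already been credited or if $b$ is undefined.

By (A.2), the conditional expectation of $\exp(t(d-\bar d)-t^2d^2)$ is at most $e^{-t\bar d}(1+t\bar d)\le1$. There are at most $n+3N$ steps. Applying Markov's inequality to the product over steps shows that, except with probability $e^{-t/4}\le\delta/10$,

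$$\sum(d-\bar d)\le t\sum d^2+\tfrac14 .\tag{A.3}$$

Say that $o$ *overflows* if $b(o)>(1+\frac1{2t})a(o)$. Let $\zeta$ be the total $b$-weight of the overflowing outcomes, divided by $\sum a$. Then $\sum b/\sum a\le1-\bar d+\zeta$. We also always have $b(o)/a(o)\ge1-d(o)$. So if the realized $d$ is at most $1/2$, the step's log-likelihood ratio satisfies

$$\ln\frac{a(o)}{b(o)}+\ln\frac{\sum b}{\sum a}\le d+d^2-\bar d+\zeta .$$

On a transcript that omits $j$, satisfies (A.3), and has $b$ defined and $d\le1/2$ at every step, it follows that

$$\ln\frac{dP}{dQ}\le(t+1)\sum d^2+\tfrac14+\sum\zeta .\tag{A.4}$$

**Step 2: the account of an uncredited document.** Fix a regular transcript that does not credit $j$. Give each round the charge $c=\widehat g(\{j\})^2$. Give each nonempty draw $B$ the charge $c=W(B+j\mid C)$, evaluated just before the draw.

The quantity $W(\{j\}\mid C)$ starts at zero. It increases by at least the corresponding charge at each recording step and, by Lemma 4.2(c), at each nonempty draw. At the end it equals $u(\{j\})^2$, which is at most $4$ by regularity. Therefore

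$$\sum c\le4.\tag{A.5}$$

**Step 3: each step is paid for by its charge.** If $|\eta|\le4\sqrt\lambda$ and $|s|\le t$, then $|s\ln(1+\eta)|\le2t|\eta|\le1$. Hence

$$|(1+\eta)^s-1|\le4t|\eta|\le\frac1{2t}.\tag{A.6}$$

*Tokens.* For the realized token, put $\eta=h'(y)/h(y)-1$. By (2.1), $\eta=-\sqrt\lambda\,\widehat g(\{j\})\,v/h(y)$. Regularity and (A.5) give $|\eta|\le2\sqrt{\lambda c}\le4\sqrt\lambda$. In particular $h'(y)>0$, and $d^2\le4\lambda c$. No token overflows, because $h\ge(1-q)h'$ pointwise and $1/(1-q)=1+\lambda$.

*Scales.* For every outcome, $b/a=(1+\eta)^s$ with the same $\eta$ and some $|s|\le t$. By (A.6), nothing overflows and $d^2\le64t^2\lambda c$.

*Draws.* The empty set has $d=0$, and sets containing $j$ do not overflow. For any other $B$, Lemma 4.2(b) gives

$$|u'(B)-u(B)|\le\sqrt{\lambda W(B+j\mid C)/|B|}\le\sqrt{2\lambda}\,u^*.\tag{A.7}$$

The second inequality uses $W(B+j\mid C)=(|B|+1)u(B+j)^2$.

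If $B$ is heavy, then $\eta=u'(B)/u(B)-1$ satisfies $|\eta|\le2\sqrt{2\lambda}$. By (A.6), $B$ does not overflow. The set actually drawn is heavy, so its score is at least $1/2$. If it is nonempty, the first inequality in (A.7) gives $|\eta|\le2\sqrt{\lambda c}$, and so $d^2\le64t^2\lambda c$.

If $B$ is light, then (A.7) gives $u'(B)\le0.6u^*$. By Lemma 4.2(a,b), summing over nonempty $B$ that avoid $j$,

$$\sum_Bu'(B)^2\le2\sum_B\bigl(W(B\mid C)+\lambda W(B+j\mid C)\bigr)\le2H .$$

Thus $\zeta\le2H(0.6)^{t-2}\le6H^{-9}$ at each of the at most $5H$ draws.

**Step 4: conclusion.** On this transcript, $\sum\zeta\le30H^{-8}\le1/4$. By (A.5),

$$\sum d^2\le4\cdot68\,t^2\lambda\le\frac1{3t^2}.$$

In particular every realized $d$ is at most $1/2$. If (A.3) also holds, then (A.4) gives $dP/dQ\le e$. The transcripts that are irregular or violate (A.3) have $P$-probability at most $\delta/5+\delta/10$. Hence $P(E,\ j\notin C)\le eQ(E)+\delta/2$ for every event $E$. ∎

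### A.4 Proof of Lemma 4.6

Let $\xi$ be a sufficiently small constant multiple of $\beta/(|\mathcal X|(n+N))$. Except with probability $N(|\mathcal X|+1)\xi$, every round of the ideal process has $h(y)\ge\xi$ and $v\ge\xi^2$. There are at most $n+3N$ steps. So it suffices to simulate each step to within total variation $O(\xi)$, given a history on which these inequalities hold. If a subroutine fails or exceeds its time bound, the simulation credits all of $S$ and thereafter only draws tokens.

**Tokens and scales.** Draw a fresh $T\sim S_q$ and then $y\sim\mu(T)$. This is exact. By Chebyshev's inequality, $O(t^2/\xi^4)$ further samples estimate $h(y)$ within a factor $e^{\pm\xi/t}$, except with probability $\xi$. Using this estimate changes the density of $\ln v$ by a factor of at most $e^{\pm\xi}$.

**Estimating $W$.** On the histories under consideration, $\|F(T)\|^2\le D:=N(\xi^{-4}+w^2)$ for all $T$. Let $B\subseteq J\subseteq S$. Draw $T,T'\sim S_q$ so that they agree outside $J$ and are independent inside $J$. Orthonormality gives

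$$W(B\mid S\setminus J)=\mathbb E\bigl[\langle F(T),F(T')\rangle\,\chi_B(T)\chi_B(T')\bigr].$$

Replace each kernel's distribution by the indicator vector of one sample from it. This gives an unbiased estimate of $F(T)$ with squared norm at most $D$. Do the same, independently, for $F(T')$. The resulting estimator of $W$ has second moment at most $D^2$, because $\chi_B(T)$ and $\chi_B(T')$ are independent and each has second moment $1$. Thus any inverse-polynomial accuracy and failure probability can be achieved in polynomial time, whatever the size of $B$.

**Finding the relevant sets.** Order $S\setminus C$, and let $J_i$ consist of its first $i$ elements. Form a binary tree whose nodes at level $i$ are the sets $B\subseteq J_i$, with weights $W(B\mid S\setminus J_i)$. A node's weight is the sum of its children's weights, and each level has total weight at most $D$.

Put $\tau=\xi/D$. Explore the tree level by level, estimating weights to within $\tau/4$ and discarding nodes whose estimate is below $3\tau/4$. Use enough samples that all estimates are accurate except with probability $\xi$. Then at most $2D/\tau$ nodes survive at each level. Every leaf with $W(B\mid C)\ge\tau$ survives, and every surviving leaf has $W(B\mid C)\ge\tau/2$.

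**Drawing a set.** The discarded nonempty sets satisfy

$$\sum u(B)^t\le\sum W(B\mid C)^2\le\tau D=\xi,$$

whereas the normalizer is at least $1$. Estimate $W(B\mid C)$ for each surviving nonempty set within a factor $e^{\pm\xi/t}$, with total failure probability at most $\xi$. Sample from these sets and $\emptyset$ using the estimated scores. The total variation error is $O(\xi)$. ∎

## B Deferred proofs from Section 5

### B.1 Proof of Theorem 5.2

Apply the construction of Theorem 5.1 to the predictor $(T,\mathbf x)\mapsto\mathbb E\,M(T_r,\mathbf x)$. Its bagged rollout is $G^M_{p,qr}$. Only the simulation needs to change.

Before the session, draw $S'\sim S_p$ and train a pool of models on independent sets $U\sim S'_{qr}$. Use each model for a single sample, and reserve $\ell$ of them for the output tokens. The token and scale steps then work as in Appendix A.4. It remains to estimate $W$ from the pool.

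Let $F^0$ be the ledger formed from the same transcript with the kernels $M(\cdot,\mathbf x)$. Then $F(T)=\mathbb E\,F^0(T_r)$ and $\|F^0\|^2\le D$. Let $\chi^0_A$ be the Fourier basis at rate $qr$. For $T\sim S'_q$ and $U=T_r$, a calculation for a single document gives

$$\mathbb E[\chi_j(T)\mid U]=\varrho\,\chi^0_j(U),\qquad\varrho^2=\frac{r(1-q)}{1-qr}\le r .$$

By independence across documents,

$$\widehat F(A)=\varrho^{|A|}\,\mathbb E[F^0(U)\chi^0_A(U)].$$

By Parseval's identity, the coefficients of degree greater than $\kappa$ have total squared norm at most $r^\kappa D$. There are at most $(n+1)^\kappa$ other coefficients. Each coordinate of each one has an unbiased estimator that uses one model from the pool and has second moment at most $D$.

Take $\kappa=O(1+\log m/\log(1/r))$. With $m^{O(\kappa)}$ models, we can estimate the entire coefficient vector to any required inverse-polynomial Euclidean error, with inverse-polynomial failure probability. By the triangle inequality, this gives every $\sqrt{W(B\mid S'\setminus J)}$ to the same accuracy. These are all the estimates that Appendix A.4 needs. ∎

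### B.2 Proof of Theorem 5.3

**The decoder.** Set

$$\gamma=\frac{\alpha}{4\ell},\qquad R=\lceil k/\gamma\rceil,\qquad\rho=\frac{\alpha}{4k\ell},\qquad w=\frac{\sqrt{k|\mathcal X|}}{\gamma}\Bigl(\frac2{\sqrt q}\Bigr)^k .$$

Run the accountant on $S'\sim S_{1-\rho}$, with $N=\ell R$ and error parameter $\rho\delta$. Although $w$ depends on $t$ through $q$, we have $\ln H=O(L+k\log t)$. So (4.1) holds for some $t=O(L)$.

To generate a token on prompt $\mathbf x$, run $R$ rounds. In each round use the kernel $\mu(T)=M(C\cup T,\mathbf x)$, where $C$ is the credit set at the start of that round. Return the token from a uniformly random one of these rounds.

The kernels depend only on the transcript. So Theorem 4.1 and Lemma 3.3 apply, with $\ln(1+e\sigma)\le\ln(e/\rho)$ and $\sigma\rho\delta\le\delta$. They give item 1 and the running time.

**Few rounds are inaccurate.** Consider the ideal accountant. Call a round *accurate* if $\mathrm{TV}(h,M(S,\mathbf x))\le\gamma$.

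*Claim.* Suppose $S'$ contains an anchor $K$ for $(S,\mathbf x)$ with $|K|\le k$, and each of the $R$ rounds ends with $u^*\le2$. Then at most $k$ of these rounds are inaccurate.

*Proof.* At most $k$ rounds credit a new element of $K$. Take any other round, and let $K'$ be the uncredited part of $K$. At the end of the round, every nonempty $B\subseteq K'$ satisfies

$$w^2\|\widehat\mu(B)\|^2\le W(B\mid C)\le4k .$$

By the definition of an anchor,

$$M(S,\mathbf x)=\mathbb E[\mu(T)\mid K'\subseteq T]=\sum_{B\subseteq K'}\lambda^{-|B|/2}\,\widehat\mu(B).$$

The term $B=\emptyset$ is $h$. Hence

$$\mathrm{TV}(h,M(S,\mathbf x))\le\frac{\sqrt{|\mathcal X|}}2\cdot\frac{2\sqrt k}{w}\,(1+\lambda^{-1/2})^k\le\gamma .\qquad∎$$

**Fidelity.** Fix an anchor of size at most $k$ for each prompt. Couple the decoder to a true rollout, using a maximal coupling in each selected round until the first mismatch. The true rollout is independent of $S'$. A mismatch can arise in four ways.

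- An anchor along the true rollout is not contained in $S'$. This has probability at most $\ell k\rho=\alpha/4$.
- The run is irregular, or the simulation departs from the ideal process. This has probability at most $\rho\delta\le\alpha/4$.
- The claim's hypotheses hold for some token, but an inaccurate round is selected. The selection is independent of that token's $R$ rounds, so this has probability at most $\ell k/R\le\alpha/4$.
- The coupling fails in an accurate selected round. This has probability at most $\ell\gamma=\alpha/4$.

This proves item 2.

**Deterministic predictors.** Keep $\rho$, but take $\gamma=1/8$ and $R=8k+\lceil8\ln(2\ell/\alpha)\rceil$. Return the most frequent of the $R$ tokens. When the claim applies, the conditional probabilities of a wrong token sum to at most $k+R/8\le R/4$. By the Azuma–Hoeffding inequality, the number of wrong tokens exceeds this sum by $R/4$ or more with probability at most $e^{-R/8}\le\alpha/(2\ell)$. A union bound over the $\ell$ positions replaces the last two cases above. The credit bound $N(6|\mathcal X|+5w^2)$ is now $|\mathcal X|\ell L^{O(k)}$. ∎

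## C Proof of Theorem 6.1

All three parts use the empty prompt and the following consequence of Definition 3.1:

$$\Pr_S[E,\ j\notin C]\le e^\varepsilon\Pr_{S-j}[E]+\delta.\tag{C.1}$$

**(a)** Let $S=\{1,\dots,\ell\}$. At position $j$, the predictor outputs $\mathbf 1[j\in T]$. That token is $1$ with probability $pq$ on $S$, and never on $S-j$. By (C.1), each $j$ is credited with probability at least $pq-\delta$.

**(b)** Let $S$ consist of $\lfloor e^{pqb}/2\rfloor$ disjoint blocks of size $b$. The predictor outputs $1$ if $T$ meets every block, and $0$ otherwise. By a union bound, the token is $1$ with probability at least $1/2$.

Fix a block, and let $E$ be the event that the token is $1$ and $C$ misses the block. This event is impossible once the whole block is deleted. Applying (C.1) $b$ times gives

$$\Pr_S[E]\le\delta\sum_{i<b}e^{\varepsilon i}\le\frac{\delta e^{\varepsilon b}}{\varepsilon}\le\frac14 .$$

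So $C$ meets each block with probability at least $1/4$.

**(c)** Let $S=[n]$, and choose a uniformly random bijection $\pi:[n]\times[2^\ell/n]\to\{0,1\}^\ell$. Call $i$ the *owner* of $\pi(i,z)$. For each $T\subseteq S$ with $|T|\ge pn/2$, independently choose uniform $i_T\in T$ and $z_T\in[2^\ell/n]$. On such a dataset, the predictor deterministically spells out $\pi(i_T,z_T)$. In all other cases it outputs $\bot$.

Fix any such predictor. On $S-j$, no output is owned by $j$. On $S$, a Chernoff bound shows that the output has an owner with probability at least $1-e^{-pn/8}$. Summing (C.1) over $j$, the owner exists and is credited with probability at least

$$1-e^{-pn/8}-n\delta\ge0.7 .$$

Now average over predictors, and let each query on $T$ reveal the whole string $\pi(i_T,z_T)$. Two distinct queried sets share a value $z_T$ with probability at most $1/8$. Outside this event, the experiment can be coupled with the following one. The answers are uniformly random distinct strings, independent of all the pairs $(i_T,z_T)$, and $\pi$ is completed at random afterwards.

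In that experiment, condition on the algorithm's view and output. If the output was the answer to a query $T$, then $i_T\in C$ with probability at most $|C|/|T|\le2|C|/(pn)$. If it is any other $\ell$-bit string, its preimage is uniform among at least $2^{\ell-1}$ unused pairs. Its owner then lies in $C$ with probability at most $2|C|/n$. Therefore

$$0.7\le\frac18+\frac{2\,\mathbb E|C|}{pn},$$

and some predictor has $\mathbb E|C|\ge pn/4$. ∎
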